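# Limits of the local optimality test in DC constrained programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, López and Pérez-Aros proved that, under a qualification condition, an inclusion between $\eta$-subdifferentials for all small $\eta$ is sufficient for local optimality in DC constrained programming. The inclusion depends on a convex control function. For problems with everywhere defined data on a Banach space $X$, we study when one control can be chosen so that the inclusion holds at all local solutions. We exhibit a concave quadratic program on the unit ball of $L^\infty$ for which every control misses a strict local solution. If $X$ has a fundamental biorthogonal system, every DC program on $X$ has a suitable control if and only if $X$ has an equivalent locally uniformly rotund norm. For arbitrary $X$, such a norm exists exactly when one convex function repairs every control to which it is added. Finally, every program has a control for which the range of valid $\eta$ is bounded below in terms of the radius of optimality $r$ if and only if $X$ is superreflexive. In infinite-dimensional $L^p$, $1<p<\infty$, the best such bound has order $r^{\max\{2,p\}}$.

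**Keywords** DC constrained programming · local optimality · approximate subdifferential · control function · renorming

## 1 Introduction

A sufficient optimality condition is most useful when its failure also tells us something. For differences of convex (DC) functions, global optimality has a test of this kind: $\bar x$ minimizes $g-h$ if and only if $\partial_\eta h(\bar x)\subset\partial_\eta g(\bar x)$ for all $\eta\ge0$ [12]. Local optimality is more delicate. Dür [8] showed that the same inclusion for small $\eta$ is sufficient, but not necessary. Bomze and Lemaréchal [2] showed that strong convexity makes it necessary, and they also gave a quantitative criterion. In Euclidean space, strong convexity is obtained by adding $\|\cdot\|^2$ to both $g$ and $h$. One decomposition, chosen in advance, then recognizes all the local minimizers.

Correa, López and Pérez-Aros [4, Theorem 3.11] extended the sufficient condition to constraints $\Phi(x)\in\mathcal C$, without any geometric assumption on the decision space. In their model, a convex *control function* $h$ convexifies the objective and the scalarizations of $\Phi$. This paper determines how far their theorem can be improved to a characterization. We call a control *complete* if their inclusion holds, for small $\eta$, at every local solution. A complete control may depend on the whole problem, but not on the point being tested. We work in Banach spaces, with everywhere defined data.

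The answer depends on the geometry of the space. A concave quadratic objective on the unit ball of $L^\infty$ already has no complete control. In spaces with a fundamental biorthogonal system, complete controls always exist precisely when there is an equivalent locally uniformly rotund (LUR) norm. The assumption on the system can be dropped if additional Hilbert space variables are allowed, or if the correction to the control must be the same for all problems. Uniform estimates of how small $\eta$ must be are available for all problems precisely in superreflexive spaces.

The positive halves of these statements extend the regularization idea of [2]. The main contribution is the negative halves, in which a single problem defeats all of its controls, including nonsmooth ones and those unbounded on bounded sets. The closest work in Banach space theory that we know is that of Cepedello Boiso [3] on approximating Lipschitz functions by DC functions. He characterized LUR norms by the convergence of a particular approximation formula, and superreflexive spaces by uniform approximability on bounded sets. We adapt his use of separated trees. We also use ideas from Lindenstrauss' proof that $\ell_\infty$ has no LUR renorming [14], and the use of Stone's theorem in renorming theory [15, 16].

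The paper is organized as follows. Section 2 fixes the notation and compares the test with a Bregman distance. Section 3 contains the quadratic example, Theorem 3.1. The existence of complete controls is characterized in Section 4, whose main result is Theorem 4.2. Section 5 gives the quantitative bounds, collected in Theorem 5.2. The last section summarizes the results and states two open questions.

## 2 Notation and preliminary results

### 2.1 Tools from convex analysis and renorming theory

Throughout, $X$ is a real Banach space with closed unit ball $B_X$. For a continuous convex function $q:X\to\mathbb R$ and $\eta\ge0$, we write
$$\partial_\eta q(x):=\{x^*\in X^*:\ \langle x^*,y-x\rangle\le q(y)-q(x)+\eta\ \text{ for all }y\in X\},$$
and $\partial q:=\partial_0q$. The directional derivative is denoted by $q'(x;u)$. The *Bregman distance* of $q$ is
$$D_q(x,y):=q(x)-q(y)-q'(y;x-y)=\min_{y^*\in\partial q(y)}\{q(x)-q(y)-\langle y^*,x-y\rangle\}.$$
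It is nonnegative and additive in $q$. It tends to zero as $y\to x$, because $q$ is locally Lipschitz. If $y^*$ attains the minimum and $\eta=D_q(x,y)$, then $y^*\in\partial_\eta q(x)$.

Monotonicity of difference quotients gives
$$q(x)+q(y)-2q\left(\tfrac{x+y}2\right)\le D_q(x,y)\le q(x)-2q(y)+q(2y-x).\tag{1}$$
Inserting $q(y)\ge q(x)+\langle x^*,y-x\rangle$ in the upper bound, we get
$$D_q\left(x,\tfrac{x+w}2\right)\le q(w)-q(x)-\langle x^*,w-x\rangle\qquad\text{for all }x^*\in\partial q(x),\ w\in X.\tag{2}$$
For $x^*\in\partial q(x)$ and $\delta>0$, we consider the open convex neighbourhood of $x$
$$W_q(x,x^*,\delta):=\{w\in X:\ q(w)-q(x)-\langle x^*,w-x\rangle<\delta\}.$$

A norm $|\cdot|$ is *LUR* if $2|x|^2+2|y_k|^2-|x+y_k|^2\to0$ implies $y_k\to x$. Every separable or reflexive space has an equivalent LUR norm [7]. We use the following criterion of Moltó, Orihuela and Troyanski, in the form given by Raja.

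**Proposition 2.1** [15, 18] *The space $X$ has an equivalent LUR norm if and only if there is a countable family $\mathcal F$ of subsets of $X$ with the following property. For all $x\in X$ and $\varepsilon>0$, there are $A\in\mathcal F$ and an open half-space $S$ such that $x\in A\cap S$ and $\operatorname{diam}(A\cap S)<\varepsilon$.*

**Lemma 2.2** *Let $q_n:X\to\mathbb R$, $n\in\mathbb N$, be convex and continuous. Suppose that, for all $x\in X$ and $\varepsilon>0$, some set $W_{q_n}(x,x^*,\delta)$ has diameter less than $\varepsilon$. Then $X$ has an equivalent LUR norm.*

*Proof* Let $\mathcal F$ consist of the sets $\{w:\ j/k\le q_n(w)<(j+1)/k\}$, with $n,k\in\mathbb N$ and $j\in\mathbb Z$. Given $x$ and $\varepsilon$, take $n,x^*,\delta$ as in the hypothesis. Choose such a set $A\ni x$ with this $n$ and with $k>2/\delta$. Then
$$\{w\in A:\ \langle x^*,w-x\rangle>-\delta/2\}\subset W_{q_n}(x,x^*,\delta).$$
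Hence Proposition 2.1 applies. If $x^*=0$, any open half-space containing $x$ can be used. ∎

A family $(e_\gamma,e_\gamma^*)_{\gamma\in\Gamma}$ in $X\times X^*$ is a *fundamental biorthogonal system* if $\langle e_\gamma^*,e_\beta\rangle=\delta_{\gamma\beta}$ and the $e_\gamma$ span a dense subspace. Separable spaces, reflexive spaces and $\ell_\infty$ have such systems [6].

### 2.2 DC programs and complete controls

Let $Y$ be a locally convex space. Let $\mathcal C\subset Y$ be a closed convex set containing $0_Y$, whose polar $\mathcal C^\circ$ is weak\*-compact. Given $\varphi:X\to\mathbb R$ and $\Phi:X\to Y$, we consider
$$\min\ \varphi(x)\quad\text{s.t.}\quad\Phi(x)\in\mathcal C.\tag{P}$$
A *control* of (P) is a continuous convex function $h:X\to\mathbb R$ such that $\varphi+h$ and all the functions $\langle\lambda^*,\Phi\rangle+h$, $\lambda^*\in\mathcal C^\circ$, are convex and continuous. For everywhere defined data this agrees with [4, Definition 2.3], since finite lower semicontinuous convex functions on a Banach space are continuous. We call (P) a *DC program* if it has a control. Unconstrained problems are included by taking $Y=\mathbb R$, $\mathcal C=[-1,1]$ and $\Phi\equiv0$.

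For a feasible point $\bar x$ and $\eta\ge0$, the inclusion studied in [4] is
$$\partial_\eta h(\bar x)\subset\bigcup\Big[\alpha_1\partial_{\eta_1}(\varphi+h)(\bar x)+\alpha_2\partial_{\eta_2}(\langle\lambda^*,\Phi\rangle+h)(\bar x)\Big].\tag{3}$$
The union runs over $\lambda^*\in\mathcal C^\circ$ and $\alpha_1,\alpha_2,\eta_1,\eta_2\ge0$ such that
$$\alpha_1+\alpha_2=1,\qquad\alpha_1\eta_1+\alpha_2\big(\eta_2+1-\langle\lambda^*,\Phi(\bar x)\rangle\big)=\eta.$$
By [4, Theorem 3.11], $\bar x$ is a local solution if (3) holds for all small $\eta$ and
$$\partial h(\bar x)\cap\partial(\langle\lambda^*,\Phi\rangle+h)(\bar x)=\emptyset\quad\text{for all }\lambda^*\in\mathcal C^\circ\text{ with }\langle\lambda^*,\Phi(\bar x)\rangle=1.\tag{4}$$

In the unconstrained case, (4) is vacuous and Dür's inclusion implies (3). Therefore our unconstrained counterexamples also apply to his test.

**Definition 2.3** Consider a DC program with a control $h$, and adopt the convention $\inf\emptyset=+\infty$.

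i) The *threshold* and the *radius of optimality* at a feasible point $\bar x$ are
$$\tau_h(\bar x):=\inf\{\eta\ge0:\ \text{(3) fails}\},\qquad r(\bar x):=\inf\{\|y-\bar x\|:\ \Phi(y)\in\mathcal C,\ \varphi(y)<\varphi(\bar x)\}.$$

ii) The control $h$ is *complete* if $\tau_h(\bar x)>0$ at every local solution $\bar x$.

iii) A continuous convex function $q:X\to\mathbb R$ is a *universal regularizer* if $h+q$ is complete for every DC program on $X$ and each of its controls $h$.

### 2.3 Estimates for the threshold

Put
$$f(x):=\max_{\lambda^*\in\mathcal C^\circ}\langle\lambda^*,\Phi(x)\rangle-1,\qquad H_{\bar x}(x):=\max\{\varphi(x)-\varphi(\bar x),\,f(x)\}.$$
By the bipolar theorem, $x$ is feasible if and only if $f(x)\le0$. The functions $f+h$ and $H_{\bar x}+h$ are finite, convex and lower semicontinuous, hence continuous. If $\bar x$ is feasible, then $H_{\bar x}(\bar x)=0$.

The next lemma is Claim 2 in the proof of [4, Theorem 3.1], which is stated there at an optimal solution. We include a proof for feasible points.

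**Lemma 2.4** *If $\bar x$ is feasible, the right-hand side of (3) equals $\partial_\eta(h+H_{\bar x})(\bar x)$.*

*Proof* Adding the two subgradient inequalities shows that the right-hand side is contained in $\partial_\eta(h+H_{\bar x})(\bar x)$.

Conversely, take $x^*$ in the latter set. The set
$$K:=\{(\alpha,(1-\alpha)\lambda^*):\ \alpha\in[0,1],\ \lambda^*\in\mathcal C^\circ\}$$
is convex and compact, where $Y^*$ carries the weak\* topology. For $(\alpha,\nu^*)\in K$ and $y\in X$, consider
$$h(y)-h(\bar x)+\alpha\big(\varphi(y)-\varphi(\bar x)\big)+\langle\nu^*,\Phi(y)\rangle-(1-\alpha)-\langle x^*,y-\bar x\rangle+\eta.$$
This expression is convex in $y$, and affine and continuous in $(\alpha,\nu^*)$. For each $y$, its maximum over $K$ is nonnegative. By Fan's minimax theorem [10], one point $(\alpha_1,\alpha_2\lambda^*)\in K$, with $\alpha_2=1-\alpha_1$, makes it nonnegative for all $y$.

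Taking $y=\bar x$ gives $\eta':=\eta-\alpha_2(1-\langle\lambda^*,\Phi(\bar x)\rangle)\ge0$. Moreover,
$$x^*\in\partial_{\eta'}\big(\alpha_1(\varphi+h)+\alpha_2(\langle\lambda^*,\Phi\rangle+h)\big)(\bar x).$$
The sum rule for approximate subdifferentials [19, Theorem 2.8.7] ends the proof. ∎

For a continuous convex function $q:X\to\mathbb R$, define
$$\rho_q(\bar x):=\inf\{D_q(\bar x,y):\ H_{\bar x}(y)<0\}.$$
The following estimates underlie all our results.

**Proposition 2.5** *Let $h$ be a control, let $\bar x$ be feasible, and let $q:X\to\mathbb R$ be convex and continuous. Then*

a) $\tau_h(\bar x)\le\rho_h(\bar x)$;

b) $\tau_{h+q}(\bar x)\ge\rho_q(\bar x)$.

*Proof* Write $H:=H_{\bar x}$.

a) Suppose that $H(y)<0$. Put $\eta:=D_h(\bar x,y)$, and let $y^*\in\partial h(y)$ attain the minimum defining it. Then $y^*\in\partial_\eta h(\bar x)$, while
$$(h+H)(y)<h(y)=h(\bar x)+\langle y^*,y-\bar x\rangle-\eta.$$
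By Lemma 2.4, (3) fails for this $\eta$.

b) Suppose that (3) fails at $\eta$ for the control $h+q$. By Lemma 2.4, there are a continuous affine function $a\le h+q$ with $a(\bar x)=(h+q)(\bar x)-\eta$, and a point $y$ at which $G:=h+q+H-a$ is negative. Observe that $G\ge H$. Also $G-q$ is convex, so $D_q\le D_G$.

Put $y_t:=\bar x+t(y-\bar x)$ and $m(t):=G(y_t)$. The function $m$ is convex, with $m(0)=\eta$ and $m(1)<0$.

If $\eta=0$, then $H(y_t)\le m(t)<0$ for all $t\in(0,1]$. Letting $t\to0$ gives $\rho_q(\bar x)=0$.

If $\eta>0$, the quotient $m(s)/s$ attains its minimum over $(0,1]$ at some point $t$. There we have $m(t)<0$ and $t\,m'_-(t)\le m(t)$, where $m'_-$ is the left derivative. Hence $H(y_t)<0$ and
$$D_q(\bar x,y_t)\le D_G(\bar x,y_t)=\eta-m(t)+t\,m'_-(t)\le\eta.$$
In both cases $\rho_q(\bar x)\le\eta$. ∎

*Remark 2.6* (On controls that depend on the point) For $q:=\|\cdot-\bar x\|^2$ we have $D_q(\bar x,y)=\|y-\bar x\|^2$, so $\tau_{h+q}(\bar x)\ge r(\bar x)^2$. Thus a given local solution always passes the test for a control built around it. In a Hilbert space, $q$ differs from $\|\cdot\|^2$ by an affine function, and the dependence on $\bar x$ disappears. The question addressed below is when that dependence can be removed in other spaces.

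## 3 A quadratic program without a complete control

Let $\mu$ be a finite measure such that $X:=L^\infty(\mu)$ is infinite-dimensional. This covers both $L^\infty[0,1]$ and $\ell_\infty$. We consider
$$\min\ \varphi(x):=-\int(2x^2+3x)\,d\mu\quad\text{s.t.}\quad\|x\|_\infty\le1.\tag{5}$$
Here $Y=X$, $\Phi$ is the identity and $\mathcal C=B_X$, so $f(x)=\|x\|_\infty-1$. The function $h_0(x):=2\int x^2d\mu$ is a control.

**Theorem 3.1** *Every $\bar x$ with $|\bar x|=1$ a.e. is a strict local solution of (5), and it satisfies (4) for $h_0$. Nevertheless, for every control $h$ of (5), there is such a point with $\tau_h(\bar x)=0$.*

*Remark 3.2* (before the proof) We construct nested faces of the ball on which $h$ is almost constant, in the manner of [14]. Unlike a norm, a control need not be bounded on the ball. In addition, the almost flat edges must lead to points with a smaller objective value.

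*Proof* Let $w(t):=-2t^2-3t$. Then
$$w(-1+s)-w(-1)=s-2s^2,\qquad w(1-s)-w(1)=7s-2s^2.$$
Hence, if $|\bar x|=1$ a.e., every feasible $x$ with $\|x-\bar x\|_\infty\le1/4$ satisfies
$$\varphi(x)-\varphi(\bar x)\ge\tfrac12\|x-\bar x\|_{L^1}.$$
Condition (4) holds because $h_0$ is differentiable and the multipliers in (4) are nonzero.

Now fix a control $h$. Partition the measure space into sets $A_n$, $n\in\mathbb N$, of positive measure. Identify the functions that are constant on each $A_n$ with $\ell_\infty$, whose unit vectors are denoted by $e_n$. We work with the restriction of $h$ to this subspace.

For $v\in\{-1,1\}^{\mathbb N}$ and an infinite set $M\subset\mathbb N$, we call
$$F(v,M):=\{x\in[-1,1]^{\mathbb N}:\ x_n=v_n\text{ for all }n\notin M\}$$
a *face*. Its *free coordinates* are the elements of $M$, and its *vertices* are its points in $\{-1,1\}^{\mathbb N}$. By compactness of $\{-1,1\}^{\mathbb N}$, a decreasing sequence of faces has a common vertex.

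*Claim 1: If $v$ is a vertex of a face $F$ and $\delta>0$, then $h\ge h(v)-\delta$ on some face contained in $F$.*

Write $F=F(v,M)$ and take $v^*\in\partial h(v)$. Split $M$ into infinite sets $M_1,\dots,M_N$, with $N>2\|v^*\|/\delta$. The norms of the restrictions of $v^*$ to the subspaces $\ell_\infty(M_i)$ add up to at most $\|v^*\|$. One of them is therefore at most $\delta/2$. On the corresponding face $F(v,M_i)$ we have
$$h(x)\ge h(v)+\langle v^*,x-v\rangle\ge h(v)-\delta.$$

*Claim 2: For every $\delta>0$, every face $F$ contains a face on which the oscillation of $h$ is at most $\delta$.*

The finitely valued points of a face are norm dense in it, and they are convex combinations of its vertices. So the supremum of $h$ over a face equals its supremum over the vertices.

Suppose that this supremum is infinite for every face contained in $F$. Claim 1 then gives a decreasing sequence of faces with $h\ge k$ on the $k$-th one. This is impossible at a common vertex. Hence the supremum is a finite number $S$ on some face contained in $F$. Choose a vertex $v$ of that face with $h(v)>S-\delta/2$, and apply Claim 1 with $\delta/2$. This proves Claim 2.

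Using Claim 2, choose inductively faces $F_k$ and free coordinates $n_k$ of $F_k$ such that the oscillation of $h$ on $F_k$ is at most $1/k$ and
$$F_{k+1}\subset\{x\in F_k:\ x_{n_k}=-1\}.$$
The induction can proceed because the set on the right is a face. Let $\bar x$ be a common vertex, and put
$$y_k:=\bar x+e_{n_k},\qquad E(y):=h(\bar x)-2h(y)+h(2y-\bar x).$$
The points $\bar x$, $y_k$ and $2y_k-\bar x$ belong to $F_k$, so $E(y_k)\le2/k$. Moreover, $w(0)=w(-1)-1$ gives $\varphi(y_k)=\varphi(\bar x)-\mu(A_{n_k})$.

By continuity, for $\theta<1$ close to $1$ we have
$$\|\theta y_k\|_\infty<1,\qquad\varphi(\theta y_k)<\varphi(\bar x),\qquad E(\theta y_k)<3/k.$$
Thus (1) yields $\rho_h(\bar x)<3/k$ for all $k$. Proposition 2.5 a) gives $\tau_h(\bar x)=0$. ∎

*Remark 3.3* Two comments on this example are in order.

i) Reformulating the constraint does not help. The proof applies to any DC description of the ball for which $f<0$ on the open ball.

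ii) The obstruction is visible in finite dimensions. Consider (5) on $\ell_\infty^n$ with the uniform probability measure. Let $h$ be a control that is $L$-Lipschitz on $2B_X$, and choose $v^*\in\partial h(v)$ at each vertex $v$, so that $\|v^*\|_1\le L$. On an edge $[u,v]$ in direction $i$,
$$h(u)-2h\left(\tfrac{u+v}2\right)+h(v)\le|u_i^*|+|v_i^*|.$$
The average of the right-hand side over all edges is at most $2L/n$. The last step of the proof then gives a vertex with $\tau_h\le2L/n$. This order is attained: $2h_0$ is $16$-Lipschitz on $2B_X$, and $\tau_{2h_0}\ge\rho_{h_0}\ge1/(8n)$ at every vertex.

## 4 Existence of complete controls

This section identifies the geometric property behind Theorem 3.1. We first need a supply of DC functions in spaces with no rotundity assumption. The fact that the span of a biorthogonal system carries useful convex functions is known in renorming theory; see, e.g., [5].

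**Lemma 4.1** *Suppose that $X$ has a fundamental biorthogonal system, and let $F\subset X$ be nonempty and closed. Then there is a Lipschitz function $\varphi\le0$, with a Lipschitz control, which vanishes on $F$ and is negative on a dense subset of $X\setminus F$.*

*Proof* Let $Z$ be the dense set of finite sums $z=\sum a_\gamma e_\gamma$ with rational coefficients, and put $z^*:=\sum a_\gamma e_\gamma^*$. For rational $s\ge0$ and $N\in\mathbb N$, let $Z_{s,N}$ consist of those $z\in Z$ for which
$$\sum a_\gamma^2=s,\qquad Na_\gamma\in\mathbb Z\ \text{ for all }\gamma,\qquad\|z\|\le N,\qquad\|z^*\|\le N.$$
These countably many sets cover $Z$.

Fix a nonempty one, and put $c:=1/(4N^3)$. If $z=\sum a_\gamma e_\gamma$ and $w=\sum b_\gamma e_\gamma$ are distinct points of $Z_{s,N}$, then
$$\langle z^*,z-w\rangle=\tfrac12\sum(a_\gamma-b_\gamma)^2\ge\frac1{2N^2}\ge c\|z-w\|.\tag{6}$$
Define
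$$g(x):=\sup_{z\in Z_{s,N}}\big\{\langle z^*,x-z\rangle+c\|x-z\|\big\},$$
$$\tilde g(x):=\sup_{z\in Z_{s,N}}\big\{\langle z^*,x-z\rangle+c\max\{\|x-z\|,\operatorname{dist}(z,F)\}\big\}.$$
Both functions are finite, convex and $(N+1)$-Lipschitz. We have $g\le\tilde g$, with equality on $F$. By (6), $g$ vanishes on $Z_{s,N}$, whereas $\tilde g(z)\ge c\operatorname{dist}(z,F)>0$ for $z\in Z_{s,N}\setminus F$.

Enumerate these pairs as $(g_n,\tilde g_n)$, with corresponding integers $N_n$. Choose $t_n>0$ such that
$$\sum_n t_n\big(N_n+1+|g_n(0)|+|\tilde g_n(0)|\big)<\infty.$$
Then $\varphi:=\sum t_n(g_n-\tilde g_n)$ is Lipschitz and has the Lipschitz control $\sum t_n\tilde g_n$. It is nonpositive, vanishes on $F$, and is negative on $Z\setminus F$. ∎

Now we state the main result of the paper.

**Theorem 4.2** *For a Banach space $X$, the following are equivalent:*

a) *$X$ has an equivalent LUR norm.*

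b) *$X$ has a universal regularizer.*

c) *For every set $\Gamma$, every DC program on $X\times\ell_2(\Gamma)$ has a complete control.*

*If $X$ has a fundamental biorthogonal system, they are also equivalent to:*

d) *Every DC program on $X$ has a complete control.*

*In c) and d) it suffices to consider unconstrained problems with a Lipschitz objective that admits a Lipschitz control. Under a), the square of any equivalent LUR norm is a universal regularizer.*

*Proof* We prove four claims.

*Claim 1: a) implies b), c) and d).*

Let $q$ be the square of an equivalent LUR norm, and let $\bar x$ be a local solution of a DC program with control $h$. If $H_{\bar x}(y)<0$, then $\|y-\bar x\|\ge r(\bar x)>0$. The lower bound in (1) and the LUR property give $\rho_q(\bar x)>0$. By Proposition 2.5 b), $\tau_{h+q}(\bar x)>0$. This proves b) and d). It also proves c), since the $\ell_2$-sum of two LUR spaces is LUR.

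*Claim 2: b) implies a).*

Let $q$ be a universal regularizer, and fix $x\in X$ and $\varepsilon>0$. Put $h:=\max\{0,\|\cdot-x\|-\varepsilon\}$, and consider the unconstrained minimization of $-h$. The function $h$ is a control, $x$ is a local solution, and $H_x=\max\{-h,-1\}$. Choose $\delta$ with $0<\delta<\tau_{h+q}(x)$. We show that
$$D_q(x,y)\ge\delta\quad\text{whenever}\quad\varepsilon<\|y-x\|\le\varepsilon+1.\tag{7}$$

Suppose that $\eta_0:=D_q(x,y)<\delta$ for such a point $y$. Let $y^*\in\partial q(y)$ attain the minimum defining $\eta_0$. Choose $u^*$ of norm one with $\langle u^*,y-x\rangle=\|y-x\|$, and $t\in(0,1]$ with $\eta:=\eta_0+t\varepsilon<\delta$. Since $y^*\in\partial_{\eta_0}q(x)$ and $tu^*\in\partial_{t\varepsilon}h(x)$, Lemma 2.4 gives
$$y^*+tu^*\in\partial_\eta(h+q)(x)\subset\partial_\eta(h+q+H_x)(x).$$
The function $h+q+H_x$ agrees with $q$ at both $x$ and $y$. Consequently,
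$$q(y)\ge q(x)+\langle y^*,y-x\rangle+t\|y-x\|-\eta=q(y)+t\big(\|y-x\|-\varepsilon\big)>q(y).$$
This contradiction proves (7).

Take $x^*\in\partial q(x)$. By (2) and (7), the convex set $W_q(x,x^*,\delta)$ contains no point whose distance to $x$ lies in $(2\varepsilon,2\varepsilon+2]$. It contains $x$, so its diameter is at most $4\varepsilon$. Lemma 2.2 gives a).

*Claim 3: If $X$ has a fundamental biorthogonal system, then d), restricted to the Lipschitz problems in the statement, implies a).*

Recall that a family of sets is *discrete* if every point has a neighbourhood meeting at most one member. By Stone's theorem [9, Theorem 4.4.1], every open cover of a metric space has an open refinement that is a countable union of discrete families. Apply this to the covers of $X$ by balls of radius $1/k$, $k\in\mathbb N$. We obtain nonempty discrete families $\mathcal U_n$, $n\in\mathbb N$, of nonempty open sets, such that each point lies in members of $\bigcup_n\mathcal U_n$ of arbitrarily small diameter.

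The set $F_n:=\bigcup[\operatorname{cl}U:U\in\mathcal U_n]$ is closed. The sets $\operatorname{cl}U$ are pairwise disjoint and relatively open in $F_n$. Let $\varphi_n$ be the function given by Lemma 4.1 for $F_n$. Let $h_n$ be a complete control for the unconstrained minimization of $\varphi_n$.

Fix $x\in U\in\mathcal U_n$. Since $\varphi_n$ vanishes on $U$, the point $x$ is a local solution. Choose $0<\delta<\tau_{h_n}(x)$ and $x^*\in\partial h_n(x)$, and put
$$W:=W_{h_n}(x,x^*,\delta),\qquad V:=\tfrac12(x+W).$$
By (2) and Proposition 2.5 a), every $y\in V$ satisfies $D_{h_n}(x,y)<\delta<\rho_{h_n}(x)$. Hence $\varphi_n\ge0$ on $V$.

Since $V$ is open and $\varphi_n$ is negative on a dense subset of $X\setminus F_n$, it follows that $V\subset F_n$. Since $V$ is connected and contains $x$, we get $V\subset\operatorname{cl}U$. Therefore $\operatorname{diam}W\le2\operatorname{diam}U$, and Lemma 2.2 gives a).

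*Claim 4: c), restricted to the same problems, implies a).*

We use a device going back to Davis and Johnson [6]. Let $D$ be dense in $X$, put $\Gamma:=D\times\mathbb N$, and let $(e_{d,n})$ be the canonical basis of $\ell_2(\Gamma)$. In $X\times\ell_2(\Gamma)$, the vectors $(d,e_{d,n})$ and the functionals $(0,e_{d,n})$ are biorthogonal.

The closed span of these vectors contains the weak limits $(d,0)$, obtained as $n\to\infty$. It therefore contains all the vectors $(0,e_{d,n})$ as well, so it is the whole space. By Claim 3, $X\times\ell_2(\Gamma)$ has an equivalent LUR norm, which we restrict to $X$. ∎

In LUR spaces, the sufficient condition of [4] now becomes a characterization. Adding a nonsmooth function to the control may destroy (4), so we require that condition only for the original control.

**Corollary 4.3** *Let $q$ be the square of an equivalent LUR norm on $X$. Let $\bar x$ be a feasible point of a DC program, and suppose that (4) holds for a control $h$. Then $\bar x$ is a local solution if and only if (3), with $h+q$ in place of $h$, holds for all small $\eta$.*

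*Proof* Necessity follows from Theorem 4.2.

Conversely, suppose that $\tau_{h+q}(\bar x)>0$. Since $D_{h+q}(\bar x,y)\to0$ as $y\to\bar x$, Proposition 2.5 a) shows that $H_{\bar x}\ge0$ near $\bar x$. If $f(\bar x)<0$, we are done.

Let $f(\bar x)=0$. By [4, Theorem 2.14], $\partial(f+h)(\bar x)$ is the union of the sets $\partial(\langle\lambda^*,\Phi\rangle+h)(\bar x)$ over the multipliers appearing in (4). Thus $\partial(f+h)(\bar x)$ and $\partial h(\bar x)$ are disjoint weak\*-compact convex sets. Separating them, we find $u\in X$ such that
$$(f+h)'(y;u)+h'(y;-u)<0$$
at $y=\bar x$. By upper semicontinuity of directional derivatives, this inequality holds for all $y$ near $\bar x$. It implies $f'(y;u)<0$.

For feasible $y$ near $\bar x$ and small $t>0$, we then have $f(y+tu)<0$ and $H_{\bar x}(y+tu)\ge0$. Hence $\varphi(y+tu)\ge\varphi(\bar x)$. Letting $t\to0$ ends the proof. ∎

*Remark 4.4* (On Asplund spaces) The Asplund property is neither necessary nor sufficient for complete controls to exist. They always exist in $\ell_1$ and $C[0,1]$, which are not Asplund. On the other hand, Haydon [11] constructed an Asplund space $X$ with no equivalent strictly convex norm. By Theorem 4.2, some Lipschitz DC function on an Asplund space $X\times\ell_2(\Gamma)$ has no complete control.

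## 5 Uniform thresholds

A complete control gives a positive threshold at each local solution. We now ask whether this threshold can be bounded below in terms of the radius of optimality.

An *$(n,\delta)$-tree* is a family of points $z_s\in B_X$, indexed by the sign sequences $s$ of length $|s|\le n$, such that, for all $|s|<n$ and $|t|\le n$,
$$z_s=\tfrac12(z_{s+}+z_{s-})\qquad\text{and}\qquad\|y_s-z_t\|\ge\delta,\quad\text{where }y_s:=\tfrac12(z_s+z_{s+}).$$

The next construction is related to [3, Theorem 8], which concerns convex functions bounded on the unit ball. We repeat the trees at all scales in order to cover every continuous control.

**Lemma 5.1** *Let $X$ be infinite-dimensional, and suppose that it contains an $(n,\delta_n)$-tree for each $n\in\mathbb N$, with $0<\delta_n\le1$. Then there is a Lipschitz function $\varphi$, admitting a Lipschitz control, with the following property. For every control $h$ of $\varphi$, there are constants $\sigma,K>0$ and local minimizers $\bar x_n\in B_X$ such that*
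$$\frac{\sigma\delta_n}2\le r(\bar x_n)\le\sigma\max_s\|y_s-z_s\|\qquad\text{and}\qquad\tau_h(\bar x_n)\le\frac{4K}n,$$
*where the maximum is taken in the $n$-th tree.*

*Proof* By Riesz's lemma, there are unit vectors $a_n$ with $\|a_n-a_m\|\ge1$ for $n\ne m$. For $k,n\ge1$, put
$$\sigma_k:=8^{-k-1},\qquad B_{k,n}:=8\sigma_ka_n+\sigma_kB_X.$$
Two different balls $B_{k,n}$ and $B_{k',n'}$ are at distance at least $5\max\{\sigma_k,\sigma_{k'}\}$. Place a copy of the $n$-th tree in $B_{k,n}$ by means of the map $x\mapsto8\sigma_ka_n+\sigma_kx$.

Enumerate the images of all the points $y_s$ as $w_1,w_2,\dots$. Put $\varepsilon_j:=\sigma_k\delta_n/2$ when $w_j\in B_{k,n}$, and define
$$\varphi(x):=-\sum_j2^{-j}\max\{0,\varepsilon_j-\|x-w_j\|\}.$$
This function is Lipschitz, and $\sum_j2^{-j}\max\{\varepsilon_j,\|\cdot-w_j\|\}$ is a Lipschitz control. It is negative at each $w_j$. By the separation properties, it vanishes on the open ball of radius $\sigma_k\delta_n/2$ around each node in $B_{k,n}$. So every node is a local minimizer, and the nonterminal nodes satisfy the two bounds on $r$ with $\sigma=\sigma_k$.

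Now let $h$ be any control. It is bounded near the origin, so there are $k$ and $K>0$ such that $|h|\le K$ on $\bigcup_nB_{k,n}$. Fix $n$, and denote the points of the copy in $B_{k,n}$ again by $z_s$ and $y_s$.

For $|s|<n$ and $z^*\in\partial h(z_s)$, Proposition 2.5 a) and (2) give
$$\tau_h(z_s)\le D_h(z_s,y_s)\le h(z_{s+})-h(z_s)-\langle z^*,z_{s+}-z_s\rangle\le h(z_{s+})+h(z_{s-})-2h(z_s).$$
The last inequality uses $z_s-z_{s+}=z_{s-}-z_s$. Multiplying by $2^{-|s|}$ and summing, the right-hand side telescopes:
$$\sum_{|s|<n}2^{-|s|}\tau_h(z_s)\le2\Big(2^{-n}\sum_{|s|=n}h(z_s)-h(z_\emptyset)\Big)\le4K.$$
The weights on the left add up to $n$. Hence some nonterminal node $\bar x_n$ satisfies $\tau_h(\bar x_n)\le4K/n$. ∎

We recall three facts from Banach space theory; see also [1].

- If a norm $|\cdot|$ has modulus of convexity of power type $p\ge2$, there is $c>0$ such that, for all $x,y$,
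$$|x|^p+|y|^p-2\left|\tfrac{x+y}2\right|^p\ge c|x-y|^p\tag{8}$$
(see [3, Lemma 3.1]).
- Every superreflexive space has an equivalent norm of this kind for some $p$ [17].
- If $X$ is not superreflexive, then for each $m$ there are $x_1,\dots,x_m\in B_X$ and $x_1^*,\dots,x_m^*\in B_{X^*}$ such that $\langle x_i^*,x_j\rangle$ equals $1/2$ for $i\le j$, and $0$ for $i>j$ [13].

**Theorem 5.2** *Let $X$ be a Banach space.*

a) *Suppose that an equivalent norm $|\cdot|$ has modulus of convexity of power type $p\ge2$, and put $q:=|\cdot|^p$. Then there is $c>0$ such that*
$$\tau_{h+q}(\bar x)\ge c\,r(\bar x)^p$$
*for every DC program on $X$, every control $h$ and every local solution $\bar x$.*

b) *If $X$ is not superreflexive, there is a Lipschitz DC function on $X$ such that, for each of its controls $h$, some local minimizers $\bar x_n\in B_X$ satisfy*
$$\inf_nr(\bar x_n)>0\qquad\text{and}\qquad\tau_h(\bar x_n)\to0.$$

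c) *If $\ell_p$ is finitely representable in $X$, with $2\le p<\infty$, there is a Lipschitz DC function on $X$ such that, for each of its controls $h$, some constant $C$ and some local minimizers $\bar x_n\in B_X$ satisfy*
$$r(\bar x_n)\to0\qquad\text{and}\qquad\tau_h(\bar x_n)\le C\,r(\bar x_n)^p.$$

*Proof* a) By (1), (8) and the equivalence of the norms, $D_q(\bar x,y)\ge c\|y-\bar x\|^p$ for some $c>0$. Apply Proposition 2.5 b).

b) By Lemma 5.1, it suffices to construct an $(n,1/16)$-tree for each $n$. Take $x_j$ and $x_i^*$ as above, with $m=2^n$, and put $x^*_{m+1}:=0$.

For an interval $J=\{a,\dots,b\}$, the functional $x_a^*-x_{b+1}^*$ has norm at most $2$. Its value at $x_j$ is $1/2$ if $j\in J$, and $0$ otherwise. Therefore two convex combinations of the $x_j$ are at distance at least $1/16$ whenever their total weights on some interval differ by at least $1/4$.

Let $I_\emptyset:=\{1,\dots,m\}$, and let $I_{s+}$ and $I_{s-}$ be the two halves of $I_s$. Let $z_s$ be the average of the $x_j$ over $j\in I_s$, so that $y_s=\frac34z_{s+}+\frac14z_{s-}$. We compare the weights of $y_s$ and $z_t$.

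- If $I_t\supset I_s$, their weights on $I_{s+}$ are $3/4$ and at most $1/2$.
- If $I_t$ lies in one half of $I_s$, their weights on that half are at most $3/4$ and exactly $1$.
- Otherwise $I_t$ is disjoint from $I_s$, and their weights on $I_t$ are $0$ and $1$.

In each case $\|y_s-z_t\|\ge1/16$.

c) For each $n$, choose $u_1,\dots,u_n\in X$ with $\frac12\|a\|_p\le\|\sum a_iu_i\|\le\|a\|_p$ for all $a\in\mathbb R^n$. Put
$$z_s:=n^{-1/p}\sum_{i\le|s|}s_iu_i.$$
The coefficient of $u_{|s|+1}$ in $y_s$ is $\frac12n^{-1/p}$, while in any node it is $0$ or $\pm n^{-1/p}$. So this is an $(n,\frac14n^{-1/p})$-tree, and $\|y_s-z_s\|\le\frac12n^{-1/p}$. Lemma 5.1 gives
$$\tfrac\sigma8n^{-1/p}\le r(\bar x_n)\le\tfrac\sigma2n^{-1/p},\qquad\tau_h(\bar x_n)\le\frac{4K}n\le4K\left(\frac8\sigma\right)^pr(\bar x_n)^p.\qquad∎$$

**Corollary 5.3** a) *A Banach space $X$ is superreflexive if and only if every DC program on $X$ has a control $h$ such that*
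$$\inf\{\tau_h(\bar x):\ \bar x\text{ feasible},\ r(\bar x)\ge r_0\}>0\qquad\text{for all }r_0>0.$$

b) *Let $X=L^p(\mu)$ be infinite-dimensional, with $1<p<\infty$, and put $\kappa:=\max\{2,p\}$. Every DC program on $X$ has a control with $\tau_h\ge c\,r^\kappa$ at all local solutions, for some $c>0$. There is a DC program for which no control satisfies $\tau_h\ge\omega(r)$ at all local solutions, whatever the function $\omega$ with $\omega(t)/t^\kappa\to\infty$ as $t\to0^+$.*

*Proof* Part a) follows from Theorem 5.2 a) and b), together with [17].

For b), the norm of $L^p(\mu)$ has modulus of convexity of power type $\kappa$ [1]. Moreover, $\ell_\kappa$ is finitely representable in $X$: the space contains $\ell_p$, and Dvoretzky's theorem covers the case $\kappa=2$. Apply Theorem 5.2 a) and c). ∎

## 6 Conclusions

We have studied when the sufficient condition of [4, Theorem 3.11] can be made necessary by the choice of one control, for everywhere defined data on Banach spaces. The conclusions are the following.

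1) Smooth data, a convex feasible set, strict local optimality and the qualification condition are not enough. The quadratic program (5) has all these properties and no complete control.

2) A universal regularizer exists exactly when the space has an equivalent LUR norm. If the space has a fundamental biorthogonal system, allowing the control to depend on the problem gains nothing.

3) Uniform thresholds can be obtained for all programs exactly in superreflexive spaces. In $c_0$, $\ell_1$ and $C[0,1]$, complete controls always exist, but some programs have no control with a uniform threshold.

4) In infinite-dimensional $L^p$, $1<p<\infty$, the optimal threshold has order $r^{\max\{2,p\}}$.

Two questions remain open. We do not know whether d) implies a) in Theorem 4.2 without a fundamental biorthogonal system. Nor do we determine the optimal exponent in every superreflexive space, since the bounds in Theorem 5.2 a) and c) need not coincide.
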